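# An Exponential Advantage for Adaptive Sampling in Exactly Low-Rank Toeplitz Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectral norm estimation of a real $d\times d$ Toeplitz covariance matrix of rank at most $k$, when only $s$ entries of each Gaussian sample may be read. Fix $k\ge2$ and a small relative error. We prove that a number of samples independent of $d$ suffices if and only if $s\ge k+1$. For $2\le s\le k$, algorithms that choose their entries in advance need $\Theta(\log d)$ samples, and adaptive algorithms need $\Omega(\log\log d)$.

Our main results show that adaptivity does give an exponential saving. If the frequencies of the covariance are random and their powers are comparable, *four* entries per sample and $O(k^2\log\log d)$ samples suffice, plus a term independent of $d$. With no assumption on frequencies or powers, $\lfloor k/2\rfloor+2$ entries per sample and $O((\log\log d)^{k/2+2})$ samples suffice for fixed $k$. The second algorithm is not computationally efficient. Both algorithms move their entries to positions where many frequencies alias onto one another, which makes the observed covariance nearly singular.

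## 1 Introduction

The covariance matrix $T$ of a stationary signal on a grid of $d$ points is Toeplitz. It has low rank when the signal is a sum of a few sinusoids, as in direction-of-arrival estimation with a few sources. Each grid point that is read needs a sensor, so Eldar, Li, Musco and Musco [ELMM20] measure an estimator of $T$ in two ways:

1. **Vector sample complexity (VSC):** the number $n$ of independent samples it uses.
2. **Entry sample complexity (ESC):** the largest number $s$ of entries it reads from one sample.

A central question of that paper is whether a rank-$k$ matrix can be learned at a cost independent of $d$. Prony's method achieves this with $s=2k$. Sparse arrays, however, are attractive because they can work with *fewer* sensors than the rank, and there the question was left open.

The value of adaptivity was also left open. All algorithms in [ELMM20] choose their entries in advance, and the paper's lower bound for adaptive algorithms requires added noise. We show that the two questions are closely linked.

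### 1.1 Our contributions in brief

Dimension-free estimation stops exactly at $s=k+1$. Below that point, a non-adaptive sample carries a bounded amount of information about the frequencies, even if it is read with infinite precision. An adaptive sample can carry information proportional to what is already known. We give algorithms that realize this geometric growth.

| ESC | Instances of rank $\le k$ | Non-adaptive VSC | Adaptive VSC |
|---|---|---|---|
| $s\ge k+1$ | all | $\Theta(1)$ | $\Theta(1)$ |
| $2\le s\le k$ | all | $\Theta(\log d)$ | $\Omega(\log\log d)$ |
| $\lfloor k/2\rfloor+2\le s\le k$ | all | $\Theta(\log d)$ | $(\log\log d)^{\Theta(1)}$ |
| $\lfloor k/2\rfloor+2\le s\le k$ | balanced powers | $\Theta(\log d)$ | $(\log\log d)^{1+o(1)}$ |
| $4\le s\le k$, $k$ even | balanced powers, random frequencies | $\Theta(\log d)$ | $\Theta(\log\log d)$ |

*Table 1. Dependence on $d$ for fixed $k\ge2$, error $\varepsilon\le1/10$ and balance parameter $\gamma\le1/k$. Entries are read exactly.*

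### 1.2 Comparison to prior work

For exactly low-rank matrices, [ELMM20] prove that non-adaptive algorithms read $\Omega(k/\log k)$ entries in total. When $s\le k$ and $d\ge Ck^3$, we raise this to $\Omega(k\log d/\log k)$. To our knowledge, no dimension-dependent adaptive lower bound was known for exact low rank, and no algorithm with $s\le k$ was known to use $o(\log d)$ samples.

The saving needs accurate measurements. At a constant signal-to-noise ratio, the lower bound of [ELMM20] shows that adaptivity cannot remove more than a $\log\log d$ factor from $\log d$. Theorem 1 quantifies how our four-entry algorithm degrades with noise.

## 2 Discussion of Results

**Problem 1.** Let $T\in\mathbb R^{d\times d}$ be a nonzero positive semidefinite (PSD) Toeplitz matrix of rank at most $k$, where $2\le k<d$ and $d\ge100$. Given access to entries of independent samples from $\mathcal N(0,T)$, return $\widehat T$ with $\|T-\widehat T\|_2\le\varepsilon\|T\|_2$ with probability at least $2/3$.

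A *non-adaptive* algorithm fixes all positions before reading any entry. The positions may be random and may differ between samples. An *adaptive* algorithm may base each position on everything read so far. Our algorithms adapt only between samples, while our lower bound also allows adaptivity within a sample.

By the Vandermonde decomposition (Fact 5), $T_{ab}=a(a-b)$ for a covariance function
$$a(t)=\sum_{j=1}^m w_j\cos(2\pi f_jt),\qquad w_j>0. \tag{1}$$
We call term $j$ a *source*, with frequency $f_j$ and power $w_j$, and put $a_0=\sum_jw_j$. The powers are *$\gamma$-balanced* if $w_j\ge\gamma a_0$ for every $j$.

### 2.1 What is new: adaptive algorithms

**Theorem 1 (Four entries, typical frequencies).** Let $k=2m$ and $\gamma,\varepsilon\in(0,1)$. There is a set $\mathcal G\subset(\mathbb R/\mathbb Z)^m$ of measure at least $0.99$ and an adaptive algorithm with ESC $4$ and VSC
$$O(k^2\log\log d)+\mathrm{poly}\big(k/(\gamma\varepsilon)\big)$$
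that solves Problem 1, with probability at least $0.9$, whenever $f\in\mathcal G$ and the powers are $\gamma$-balanced.

The algorithm tolerates arbitrary errors of magnitude $\sigma\sqrt{a_0}$ in the entries, for a known $\sigma\le(\gamma\varepsilon/(k\log d))^{C}$, at the cost of $O(k\log d/\log(1/\sigma))$ more samples. Here $C$ is an absolute constant.

The algorithm finds lags that are near-periods of every source but one. Such lags need not exist when the frequencies are clustered or satisfy integer relations. Weak sources are a further obstacle, since they act as noise until they have been learned. Our second algorithm handles both obstacles, using more entries.

**Theorem 2 (Arbitrary frequencies).** Let $0\le h\le k$ and $\gamma,\varepsilon\in(0,1)$. There is an adaptive algorithm with ESC $\lfloor k/2\rfloor+2$ and VSC
$$C(k,\gamma,\varepsilon)\,(\log\log d)^{h+1}\log\log\log d$$
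that solves Problem 1 whenever at most $h$ sources have $w_j<\gamma a_0$. With $\gamma=1/k$ and $h=\lfloor k/2\rfloor$, it solves Problem 1 for every $T$ of rank at most $k$.

Theorem 2 concerns samples only. Its constant grows rapidly with $k$, and we make no claim about its running time.

### 2.2 What is new: lower bounds

Let $T_f$ have $\lfloor k/2\rfloor$ sources of unit power with independent uniform frequencies. If $k$ is odd, add a unit source of frequency $0$.

**Theorem 3.** Let $d\ge Ck^3$ and $s\le k$. Suppose an algorithm with ESC $s$ and VSC $n$ solves Problem 1 for $\varepsilon=1/10$, even just on average over $T_f$. Then

- (a) $ns\ge c\,k\log d/\log k$ if the algorithm is non-adaptive;
- (b) $ns\ge c\log\log d/\log k$ in general.

Here $C,c>0$ are absolute constants.

The remaining entries of Table 1 come from two simple baselines, proved in Appendix A. The first is essentially Pisarenko's method [Pis73].

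**Proposition 4.** Problem 1 can be solved non-adaptively

- (a) with ESC $k+1$ and VSC $O(k+\varepsilon^{-2}\log k)$;
- (b) with ESC $2$ and VSC $O(k^4\varepsilon^{-4}\log d)$.

### 2.3 Related work

Qiao and Pal [QP17] obtain ESC $O(\sqrt k)$ under a frequency separation assumption. Lawrence et al. [LLMM20] obtain ESC $\widetilde O(\sqrt k)$ for circulant matrices. Building on [KLM+23], Musco and Sheth [MS24] estimate nearly low-rank Toeplitz covariances with $\mathrm{poly}(k,\log d,1/\varepsilon)$ samples and time. For fixed sparse arrays, see also [SHRP23, CC26].

Wang and Nehorai [WN17] show that the Cramér–Rao bound of a fixed array does not vanish with the noise when there are at least as many sources as sensors. Theorem 3(a) is an analogue for arrays that move on any predetermined schedule.

Several of our ideas have precedents:

- Indyk, Price and Woodruff [IPW11] obtain a $\log\log$ bound in sparse recovery by using the current estimate to raise the signal-to-noise ratio of the next measurement. They use unrestricted linear measurements.
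- Adaptively chosen aliasing filters appear in [KVZ19].
- Reducing a lattice given by approximate generators is classical [BP89].
- Our lower bounds count information, as do those of [HIKP12, ELMM20]. We control adaptive selection by the change of measure used by Russo and Zou [RZ16].

### 2.4 Open questions

We do not determine the worst-case adaptive complexity for $2\le s<\lfloor k/2\rfloor+2$. For $k\ge4$ and random frequencies, we do not know whether three entries can replace four. It is also open whether the exponent $h+1$ in Theorem 2 can be replaced by $1$.

## 3 Notation and Preliminaries

Write $e(x)=\exp(2\pi ix)$, and let $\langle x\rangle\in[-1/2,1/2)$ be $x$ reduced modulo $1$, coordinatewise for vectors. The Euclidean norm is $|\cdot|$, and $\mathbf e_j$ is a standard basis vector. Let $v(f)=(e(tf))_{0\le t<d}$, so that $|v(f)^*v(f')|\le1/(2|\langle f-f'\rangle|)$. We often use
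$$d\,a_0=\operatorname{tr}T\le k\|T\|_2. \tag{2}$$

### 3.1 Fourier analytic tools

**Fact 5 (Vandermonde decomposition; see [ELMM20]).** Every real PSD Toeplitz matrix has the form (1). If its rank is at most $k<d$, the $f_j$ can be taken distinct in $[0,1/2]$, with at most $k$ points in $\{\pm f_j\}\subset\mathbb R/\mathbb Z$.

Thus $m\le\lfloor k/2\rfloor+1\le k$, and at most $\lfloor k/2\rfloor$ frequencies lie outside $\{0,1/2\}$. We index a sample by $d$ consecutive integers centered at $0$. It can then be written, with independent standard Gaussians $g_j,g_j'$, as
$$X(t)=\sum_j\sqrt{w_j}\,\big(g_j\cos2\pi f_jt+g_j'\sin2\pi f_jt\big).$$

**Fact 6 (Turán–Nazarov inequality [Naz94]).** Let $P(x)=\sum_{l=1}^Nc_le(n_lx)$ with distinct integers $n_l$. For measurable $E\subset[0,1]$ of positive measure, $\sum_l|c_l|\le(C/|E|)^{N-1}\sup_E|P|$, where $C$ is absolute.

Put $P_T(f)=d^{-2}v(f)^*Tv(f)$.

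**Lemma 7.** Let $\beta\in(0,1)$. Two non-adaptive entries from each of $O(\beta^{-2}\log d)$ samples give estimates with $|\hat a_0-a_0|\le\beta a_0$ and $\sup_f|\widehat P(f)-P_T(f)|\le\beta a_0$, with probability $0.99$. Errors of magnitude $c\beta\sqrt{a_0}$ in the entries are allowed.

*Proof.* In each sample read two independent uniform positions $t,t'$. Average $X(t)^2$ and $X(t)X(t')\cos2\pi f(t-t')$. These are unbiased and subexponential with norm $O(a_0)$. The second error is a trigonometric polynomial in $f$ of degree less than $d$, so its supremum is at most twice its maximum on a grid of $O(d)$ points. Apply Bernstein's inequality and a union bound. Entry errors change the averages by $O(c\beta a_0)$ in expectation, uniformly in $f$. ∎

### 3.2 Lattice tools

Consider a norm $G$ and a full-rank lattice in a $q$-dimensional space. Let $\lambda_1\le\dots\le\lambda_q$ be the successive minima, attained by independent lattice vectors $z_i$. Minkowski's second theorem [Cas59] gives
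$$\lambda_1\cdots\lambda_q\cdot\operatorname{vol}\{G\le1\}\le2^q\cdot\text{covolume}. \tag{3}$$
The unit ball contains the cross-polytope with vertices $\pm z_i/\lambda_i$. Replace one pair of vertices by $\pm y/G(y)$ and compare with (3). This yields
$$G(y)\le\sum_i|c_i|\lambda_i\le C_q\,G(y)\qquad\text{for }y=\sum_ic_iz_i. \tag{4}$$

## 4 Covariance Estimation by Adaptive Aliasing

This section proves Theorem 1. We first define the set $\mathcal G$.

**Lemma 8.** Let $Q_0=(2m)^{Cm}$ for a large absolute constant $C$. Let $\mathcal G$ be the set of $f$ with the following property: for every $Q\ge Q_0$ and $y\in\mathbb R^m$, every interval of length $Q$ contains an integer $t$ with $|\langle tf-y\rangle|_\infty\le Q^{-1/(5m)}$. Then $\mathcal G$ has measure at least $0.99$.

*Proof.* For an integer $Q$, let $D_Q$ be the discrepancy of $f,2f,\dots,Qf$ modulo $1$ with respect to boxes. The Erdős–Turán–Koksma inequality [DT97] states that
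$$D_Q\le C^m\Big(\frac1Q+\sum_{0<|p|_\infty\le Q}\frac{\big|Q^{-1}\sum_{t\le Q}e(t\,p\cdot f)\big|}{\prod_i\max(1,|p_i|)}\Big).$$
For uniform $f$, each numerator has second moment $1/Q$. Hence $\mathbb ED_Q\le(C\log Q)^mQ^{-1/2}\le Q^{-1/3}$ for $Q\ge Q_0/4$. With probability $0.99$, Markov's inequality gives $D_Q\le Q^{-1/4}$ for all powers of two $Q\ge Q_0/4$.

An interval of length $Q$ contains $Q'$ consecutive integers, for a power of two $Q'\ge Q/4$. Shifting these integers only shifts the target $y$. The target neighborhood contains a box of volume $Q^{-1/5}>D_{Q'}$, so it is hit. ∎

Put $\eta_0=(\gamma\varepsilon/k)^{C'}$ and $\delta_0=\eta_0^{20m}$, for a large absolute constant $C'$. Take the exponent $C$ in Theorem 1 to be at least $2C'$, so that $\sqrt\sigma\le\eta_0$.

> **Algorithm 1 (one stage).**
> *Input:* $\hat f$ with $|\langle\hat f-f\rangle|_\infty\le\delta$, where $1/d\le\delta\le\delta_0$.
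> Set $\eta=\max(\delta^{1/(20m)},\sqrt\sigma)$. For each $j\le m$:
> 1. Find an integer $u\in[0,\eta^{-10m}]$ with $|\langle u\hat f-\mathbf e_j/2\rangle|_\infty\le2\eta^2$.
> 2. Find an integer $t\in[\eta/\delta,2\eta/\delta]$ with $|\langle t\hat f-\mathbf e_j/4\rangle|_\infty\le3\eta$.
> 3. Read positions $0,u,t,-t$ of a fresh sample and form $Z=\dfrac{X(t)+X(-t)-2X(0)}{X(0)-X(u)}$.
> 4. Return as the new estimate of $f_j$ the solution $x$ of $tx\equiv\arccos(1+Z)/2\pi\pmod1$ nearest to $\hat f_j$.

Steps 1 and 2 are integer programs in $m+1$ variables. For fixed $k$ they take time $\mathrm{polylog}(d)$ [Len83].

**Lemma 9.** If $f\in\mathcal G$ and the powers are $\gamma$-balanced, Algorithm 1 estimates every $f_j$ to within $\delta\sqrt\eta$, except with probability $O(m\gamma^{-1/2}\eta^{1/8})$.

*Proof.* Let $Q=\eta^{-10m}$. Then $Q_0\le Q\le\eta/\delta$ and $Q\delta\le\eta^2$, so Lemma 8 shows that both searches succeed. The lags are at most $2\eta d$, and they satisfy
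$$|\langle uf-\mathbf e_j/2\rangle|_\infty\le3\eta^2,\qquad|\langle tf-\mathbf e_j/4\rangle|_\infty\le5\eta.$$
The numerator of $Z$ is a second difference, so it suppresses the other sources to order $\eta^2$. Precisely,
$$X(t)+X(-t)-2X(0)=2(\cos2\pi tf_j-1)\sqrt{w_j}\,g_j+E_1,\qquad X(0)-X(u)=2\sqrt{w_j}\,g_j+E_2,$$
where $E_1$ and $E_2$, including entry errors, have $L^2$ norm $O(\eta^2\sqrt{a_0})$.

Except with probability $O(\gamma^{-1/2}\eta^{1/8})$, we have $|E_1|,|E_2|\le\eta^{15/8}\sqrt{a_0}$ and $\sqrt{w_j}|g_j|\ge\eta^{1/8}\sqrt{a_0}$. Then $1+Z=\cos2\pi tf_j+O(\eta^{7/4})$. The angle is close to $\pi/2$, so we obtain $tf_j$ modulo $1$ with error $O(\eta^{7/4})$.

The solutions in Step 4 are $1/t\ge\delta/(2\eta)$ apart, so the correct one is chosen. Its error is $O(\eta^{7/4}/t)\le\delta\sqrt\eta$. ∎

*Proof of Theorem 1.* Let $d_0=\lceil2/(\delta_0\sqrt\gamma)\rceil$. If $d<d_0$, use Proposition 4(b), which inherits the error tolerance of Lemma 7. Now assume $d\ge d_0$.

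*Initialization.* Apply Lemma 7 to the leading $d_0\times d_0$ block, with $\beta=\gamma/20$. For this block, $P_T(\pm f_j)\ge\gamma a_0/2$. At distance $x$ from $\{\pm f_j\}$, we have $P_T\le a_0/(2d_0x)^2$. So the set $\{\widehat P\ge\gamma\hat a_0/4\}$ contains every $\pm f_j$ and lies within $\delta_0$ of these points.

Lemma 8 with $Q=Q_0$ and $y=\mathbf e_j/4$ shows that the $2m$ points are at least $1/(8Q_0)>10\delta_0$ apart. We therefore learn $f$ to within $\delta_0$, up to signs and order. These affect neither $T$ nor membership in $\mathcal G$.

*Refinement.* Run Algorithm 1 repeatedly, replacing $\delta$ by $\max(\delta\sqrt\eta,1/d)$. Stop after a stage whose input has $\delta=1/d$.

While $\eta=\delta^{1/(20m)}$ and the cap is not reached, each stage multiplies $\log(1/\delta)$ by $1+1/(40m)$. There are $O(m\log\log d)$ such stages. There are $O(1+\log d/\log(1/\sigma))$ others. Each stage uses $m$ samples. The failure probabilities sum to
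$$O(m\gamma^{-1/2})\big(m\eta_0^{1/8}+\sigma^{1/16}\log d\big)\le0.01.$$
The final frequency error is at most $\sqrt{\eta_0}/d$.

*Powers.* For each $j$, take the last lag $u$ and average $(X(0)-X(u))^2/4$ over $O(\varepsilon^{-2}\log k)$ samples. By chi-squared concentration and Markov's inequality for $E_2$, all estimates satisfy $\hat w_j\in(1\pm\varepsilon/2)w_j$ with probability $0.98$.

Replacing $w_j$ by $\hat w_j$ in (1) changes $T$ by at most $\varepsilon\|T\|_2/2$, because each term is PSD. Replacing $f_j$ by $\hat f_j$ then changes each entry by at most $4\pi\sqrt{\eta_0}\,a_0$. By (2), the total error is at most $\varepsilon\|T\|_2$. ∎

## 5 Covariance Estimation by Lattice Reduction

We now prove Theorem 2. The algorithm never isolates a source. It looks for lags $t$ that are near-periods of all sources at once.

At such a lag, $X(t)-X(0)$ depends to first order only on the sine coefficients $g_j'$, and at most $\lfloor k/2\rfloor$ of these matter. Any $\lfloor k/2\rfloor+1$ such increments are therefore nearly dependent. Their dependence tells us which integer combinations of the lags are better near-periods.

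In Sections 5.1–5.3, constants may depend on $k$ and on the integers $q,h$ introduced below. We normalize $a_0=1$ in the analysis and put $\alpha_j=\sqrt{w_j}$.

### 5.1 Measuring near-periods

Define the *defect* of a lag $t$ by
$$N(t)=\big|\big(t/d,\ \alpha_1\langle tf_1\rangle,\dots,\alpha_m\langle tf_m\rangle\big)\big|.$$
It is even and subadditive. The norm $\|X(t)-X(0)\|_{L^2}$ is between $4$ and $2\pi$ times the norm of the last $m$ coordinates.

A *probe* takes at most $\lfloor k/2\rfloor+1$ lags with $|t_i|\le d/4$. It returns a seminorm $S$ such that, for all $c$,
$$\Big\|\sum_ic_i(X(t_i)-X(0))\Big\|_{L^2}\le S(c)\le4\Big\|\sum_ic_i(X(t_i)-X(0))\Big\|_{L^2}.$$

To implement a probe, read positions $0,t_1,t_2,\dots$ in $O(k+\log M)$ samples. Except with probability $1/(100M)$, the empirical covariance is within a factor $2$ of the true one in the Loewner order [Ver18]. Dividing by the empirical variance of $X(0)$ removes the unknown scale. We take $M$ to bound the total number of probes, and assume from now on that all probes succeed. One probe gives a number $\widehat N(t)$ with $N(t)\le\widehat N(t)\le CN(t)$.

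Fix a threshold $\nu\le1$ and lags $u=(u_1,\dots,u_q)$ with $N(u_i)<\nu/2$. Source $j$ is *strong* if $\alpha_j\ge\nu$ and *weak* otherwise. Let $\phi$ be the largest $\alpha_j$ of a weak source, or $0$ if there is none. Define the linear map
$$Ay=\Big(\frac{y\cdot u}{d},\ \Big(\alpha_j\sum_iy_i\langle u_if_j\rangle\Big)_{j\text{ strong}}\Big),\qquad y\in\mathbb R^q.$$
The algorithm knows neither $A$ nor $\phi$. For $z\in\mathbb Z^q$,
$$N(z\cdot u)\le|Az|+\sqrt k\,\phi. \tag{5}$$

**Lemma 10 (Linearization).** Given $z_1,\dots,z_q\in\mathbb Z^q$ and positive numbers with $|Az_i|\le r_i\le1/4$, $O(1)$ probes give a seminorm $H$ such that
$$\Big|A\sum_ic_iz_i\Big|\le H(c)\le C\Big(\Big|A\sum_ic_iz_i\Big|+\sum_i|c_i|\beta_i\Big),\qquad\beta_i=\frac{r_i^2}{\nu}+\phi.$$

*Proof.* The first coordinate of $A\sum_ic_iz_i$ is known. Let $\Xi c$ denote the remaining coordinates. Rows with $f_j\in\{0,1/2\}$ vanish, because $N(u_i)<\nu/2$. So $\Xi$ has rank at most $\lfloor k/2\rfloor$.

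Let $t_i=z_i\cdot u$. Since $|e(x)-1-2\pi ix|\le2\pi^2x^2$, the strong part of $X(t_i)-X(0)$ is within $20r_i^2/\nu$ of $2\pi\sum_j\Xi_{ji}g_j'$ in $L^2$. The weak part is orthogonal to the strong part and has norm at most $2\sqrt k\phi$.

Probe every set of at most $\lfloor k/2\rfloor+1$ of the lags. For $c$ supported on such a set, put $H_0(c)=S(c)+20\sum_i|c_i|r_i^2/\nu$. Then
$$|\Xi c|\le H_0(c)\le C\Big(|\Xi c|+\sum_i|c_i|\beta_i\Big).$$
For general $c$, take the infimum of $\sum_lH_0(c^{(l)})$ over decompositions $c=\sum_lc^{(l)}$ into vectors of this kind. The lower bound persists by the triangle inequality.

For the upper bound, consider the vectors $c'$ in the orthant of $c$ with $\Xi c'=\Xi c$ and $\sum_i|c_i'|\beta_i=\sum_i|c_i|\beta_i$. They form a polytope whose vertices have at most $\lfloor k/2\rfloor+1$ nonzero coordinates. Write $c$ as a convex combination of these vertices. Finally, add the absolute value of the known first coordinate to obtain $H$. ∎

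### 5.2 Sampling lags with small phases

Let $\Lambda$ be a full-rank lattice in a space $V$ of dimension at most $q$, with a norm $G$. Let $\Phi:V\to\mathbb R^r$ be linear, with $r\le k$. For $\eta>0$ and $\kappa\in(0,1/10)$ put
$$\Gamma=\{(z,\Phi z-p):z\in\Lambda,\ p\in\mathbb Z^r\},\qquad K=\{(y,\xi):G(y)\le\eta,\ |\xi|_\infty\le\kappa\}. \tag{6}$$
A *lift* of $z$ is a point of $\Gamma$ with first component $z$. Each $z$ has at most one lift in $2K$.

**Lemma 11.** Let $B\ge2$ and $E=\{z\in\Lambda:G(z)\le B\eta\}$. Then $|K\cap\Gamma|\ge c|E|$. With probability at least $c$, $q+k$ independent uniform elements of $E$ all have lifts in $2K$, and the real span of these lifts contains $K\cap\Gamma$. Here $c>0$ depends only on $q,k,\kappa,B$.

*Proof.* Cover the ball $\{G\le B\eta\}$ and the torus $(\mathbb R/\mathbb Z)^r$ by small sets. This splits $E$ into boundedly many classes, within which every difference has a lift in $K$. The largest class gives the first claim.

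Suppose a subspace $W$ misses some $x_0\in K\cap\Gamma$. For each $x\in K\cap\Gamma$, one of $x$ and $x+x_0$ lies outside $W$. So $2K\cap\Gamma$ has at least $|K\cap\Gamma|/2$ points outside $W$. Each draw therefore has constant probability of having a lift in $2K$ that, if needed, enlarges the span. At most $q+k$ enlargements are possible. ∎

### 5.3 Learning the geometry of the lags

The core of the proof is that the seminorm $y\mapsto|Ay|$ can be learned to additive accuracy $\tau$ at a cost polynomial in $\log\log(1/\tau)$.

**Lemma 12.** For all $k,q,h$ there are positive constants $\theta_0,p_0,C_0$ and a randomized procedure $\mathrm{Refine}_h(\nu,u,\tau)$ with the following properties. Suppose that $N(u_i)\le\theta_0\nu$ for all $i$, and that $0<\tau\le\theta_0\nu$. Put
$$F(y)=|Ay|+\tau|y|,\qquad L=\log\log(1/\tau).$$

1. The procedure makes $O(L^{h+1})$ probes and returns a norm $G\ge F$ on $\mathbb R^q$.
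2. If at most $h$ sources are weak and $\phi\le\theta_0^2\nu$, then $G\le C_0F$ with probability at least $p_0$.

We use induction on $h$. For $h\ge1$, let $\theta_0',p_0',C_0'$ be the constants for $(k,q+k,h-1)$. Choose $\kappa$ small in terms of $k,q$ and these constants. Then choose $\theta_0$ small in terms of all of them.

The procedure starts from $G(y)=2\theta_0\nu\|y\|_1$. To *update* $G$ by a norm $H\ge F$ defined on a subspace, replace $G(y)$ by $\inf_{y'}\,(G(y-y')+H(y'))$. Thus $G$ never increases and always dominates $F$.

A parameter $\theta$ serves as a guess for $\sqrt{\phi/\nu}$. Let $\lambda_i,z_i$ be the current successive minima and minimal vectors of $G$ on $\mathbb Z^q$. Put $\rho_i=\max(\lambda_i/\nu,\theta)$, so that $\rho_i\le2\theta_0$. Index $i$ is *short* if $\lambda_i\le\theta^6\nu$ and *long* otherwise. The *short subspace* is the span of the short $z_i$.

> **Algorithm 2 ($\mathrm{Refine}_h$).**
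> Let $\theta$ run through $\theta_0,\theta_0^2,\theta_0^4,\dots$, ending with the first value that is at most $\tau$. If $h=0$, use only this last value. For each $\theta$, repeat $CL$ times:
> 1. While the short subspace $V$ is nonzero and has not been cleaned for this $\theta$, run Clean$(V)$.
> 2. Run Round.
>
> **Round.** Apply Lemma 10 to the multiples $\lceil\theta\nu/\lambda_i\rceil z_i$, with $r_i=\lceil\theta\nu/\lambda_i\rceil\lambda_i$. View the result as a seminorm on $\mathbb R^q$, add $\tau|\cdot|$, and update $G$.
>
> **Clean$(V)$.** Put $\eta=\theta^5\nu$. Keeping $V$ fixed, repeat $k+1$ times:
> 1. Draw $\zeta_1,\dots,\zeta_{q+k}$ uniformly from $\{z\in\mathbb Z^q\cap V:G(z)\le2\eta\}$. Set $u_l'=\zeta_l\cdot u$ and $\omega=\max(\eta,\max_l\widehat N(u_l'))$.
> 2. For each $\nu'=\omega(\theta_0')^{-2i-1}$ with $0\le i\le k$ and $\nu'\le\nu$, compute $G'=\mathrm{Refine}_{h-1}(\nu',u',\tau^{C})$. Update $G$ by $y\mapsto\tau|y|+\min\{G'(c):\sum_lc_l\zeta_l=y\}$.
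> 3. Run Round six times.

*Proof of part 1.* Updates in Round are valid by Lemma 10. Every $\theta$ is at least $\tau^2$, so $\eta\ge\tau^{11}$ and the recursive calls satisfy their input conditions.

For a strong source, $|\sum_i(\zeta_l)_i\langle u_if_j\rangle|\le2\eta/\nu<1/2$, so this sum equals $\langle u_l'f_j\rangle$. Hence the map $A'$ of a recursive call satisfies $|A'c|\ge|A\sum_lc_l\zeta_l|$. The updates in Clean are therefore valid.

For fixed $\theta$ the short subspace only grows, so Clean runs at most $q$ times. For the last $\theta$ it never runs, since $\lambda_1\ge\tau$. Each $\theta$ thus costs $O(L)$ probes and $O(1)$ recursive calls. There are $O(L)$ values of $\theta$, and only one when $h=0$. Induction gives $O(L^{h+1})$ probes. ∎

For part 2, consider the last $\theta$ in the list with $\phi\le\theta^2\nu$. Either it ends the list, in which case Clean is never called, or
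$$\theta^4\nu<\phi\le\theta^2\nu. \tag{7}$$
In Round we have $\nu\rho_i\le r_i\le2\nu\rho_i$, so $\beta_i\le3r_i\rho_i$. The updated norm $G^+$ therefore satisfies
$$G^+(y)\le C\Big(F(y)+\sum_i|c_i|\lambda_i\rho_i\Big)\qquad\text{for }y=\sum_ic_iz_i. \tag{8}$$

Short vectors are where the weak sources limit the rate of progress. The recursion deals with them by making one more source strong.

**Claim 13.** Under (7), with constant probability Clean$(V)$ ends with $G\le CF$ on $V$. Here $C$ depends only on $k$ and $q$.

*Proof.* Use (6) with $\Lambda=\mathbb Z^q\cap V$ and $\Phi y=(\sum_iy_i\langle u_if_j\rangle)_{j\text{ weak}}$. The lattice $\Gamma$ is fixed, while $K$ grows as $G$ decreases. We show that, with constant probability, an iteration either achieves the claim or increases $\dim\operatorname{span}(K\cap\Gamma)$.

*The sampled span.* Assume the event of Lemma 11, and let $\mathcal S$ be the span of the sampled lifts. Let $D=\lceil1/\kappa\rceil^k$. The space $V$ has a basis of integer vectors of norm at most $\theta\eta$. By Dirichlet's theorem, we can multiply each by a positive integer at most $D$ so that it has a lift in $K$. Call the resulting vectors $b_i$. It follows that
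$$\Delta(y)=\min\{|\xi|:(y,\xi)\in\mathcal S\}$$
is a finite seminorm on $V$. Moreover, $G(b_i)\le D\theta\eta$ and $\Delta(b_i)\le\sqrt k\kappa$.

*The recursive call.* By (7), $\eta\le\theta\phi$. So $N(u_l')\le2\eta+2\sqrt k\kappa\phi$ and $\omega=O(\kappa\phi)$. By the choice of $\kappa$, all $k+1$ thresholds $\nu'$ are at most $\phi$. Each therefore leaves at most $h-1$ sources weak.

The intervals $((\theta_0')^2\nu',\nu')$ are disjoint, so one contains no $\alpha_j$. For that threshold, with probability $p_0'$,
$$G'(c)\le C_0'(|A'c|+\tau^C|c|).$$

Write $(y,\xi)\in\mathcal S$ as a combination of the sampled lifts, with coefficients $c$. Then $|A'c|\le|Ay|+\phi|\xi|$. In the coordinates $(z,p)$ of (6), the lifts are integer vectors of size $O(1/\tau)$. Cramer's rule lets us take $|c|\le\tau^{-O(1)}(|y|+|\xi|)$. Since $\phi\ge\tau^9$, a large enough exponent $C$ gives $\tau^C|c|\le\tau|y|+\phi|\xi|$. So after Step 2, $G\le(2C_0'+1)(F+\phi\Delta)$ on $V$.

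*The six rounds.* By (4) and (8), each Round gives $G^+\le C(F+\theta G)$ on $V$. Since $\theta$ is small and $\phi\le\theta^2\nu$, six rounds give
$$G\le C_1F+\theta^2\eta\,\Delta\qquad\text{on }V,$$
where $C_1$ depends only on $k$ and $q$. If $G\le2C_1F$ on $V$, we are done. Otherwise some $y\in V$ has $\Delta(y)=1$ and $G(y)\le2\theta^2\eta$.

*A new direction.* For $\ell=0,\dots,D$, round $4\ell y$ to an integer combination $y_\ell$ of the $b_i$. The rounding error has $G$-norm at most $qD\theta\eta$ and $\Delta$-seminorm at most $q\sqrt k\kappa\le1$.

Two of the points $\Phi y_\ell$ agree modulo $1$ to within $\kappa$ in every coordinate. The difference $z$ of the corresponding $y_\ell$ has a lift $(z,\xi)$ with $|\xi|_\infty\le\kappa$. It also satisfies
$$G(z)\le8D\theta^2\eta+2qD\theta\eta\le\eta,\qquad\Delta(z)\ge2>|\xi|.$$
This lift lies in the new $K$ but not in $\mathcal S$, which contains the old $K\cap\Gamma$. So the dimension has increased. It always lies between $\dim V$ and $\dim V+k$, so $k+1$ iterations suffice. ∎

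We measure progress on the long vectors by
$$\Psi=\sum_i\log\log(\nu/\lambda_i).$$
This potential never decreases and lies in $[0,qL]$.

**Claim 14.** Suppose the bound of Claim 13 holds on the current short subspace. After a Round, either $G^+\le C_0F$ everywhere, or $\Psi$ has increased by a positive constant.

*Proof.* Write $y=\sum_ic_iz_i$. Applying (4) and the hypothesis to the short part of $y$ gives
$$\sum_{\text{short}}|c_i|\lambda_i\le C\Big(F(y)+\sum_{\text{long}}|c_i|\lambda_i\Big).$$
Short indices have $\rho_i=\theta$ and long ones have $\rho_i\ge\theta$. So (8) holds with the sum restricted to long indices, for a larger constant $C_2$. Take $C_0=2C_2$.

If $G^+\le C_0F$ fails at some $y$, then $G^+(y)\le C_0\sum_{\text{long}}|c_l|\lambda_l\rho_l$. Let $i$ index the largest term, put $\rho=\rho_i$, and scale $y$ so that $|c_i|\lambda_i=\nu$. Then $G^+(y)\le C\nu\rho$, and $\nu\rho^6<\lambda_i\le\nu\rho$.

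*Removing much longer vectors.* An index with $\lambda_l>\nu\sqrt\rho$ is long and has $\rho_l>\sqrt\rho$. By the choice of $i$, it satisfies $|c_l|\lambda_l\le\nu\sqrt\rho$. Delete these coordinates from $y$. This leaves a vector $y'$ with $G^+(y')\le C\nu\sqrt\rho$ in
$$W=\operatorname{span}\{z_l:\lambda_l\le\nu\sqrt\rho\}.$$

*Removing much shorter vectors.* Choose an integer $b\in[6,q+6]$ such that no $\lambda_l$ lies in $(\nu\rho^{b+1},\nu\rho^b]$. Let $W_0$ be spanned by the $z_l$ with $\lambda_l\le\nu\rho^{b+1}$, and let $q_0=\dim W_0$. Then $q_0<i\le\dim W$.

*Comparing volumes.* Give $W/W_0$ the quotient norm of $G^+$ and the image of the lattice $\mathbb Z^q\cap W$. Let $\mu_l$ be its successive minima. The unit ball contains the images of $z_l/\lambda_l$ and of $y'/(C\nu\sqrt\rho)$. The last vector has $z_i$-coordinate of magnitude $1/(C\sqrt\rho\,\lambda_i)$. By (3),
$$\prod_l\mu_l\le C\sqrt\rho\,\prod_l\lambda_{q_0+l}.$$
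So $\mu_l\le(C\sqrt\rho)^{1/q}\lambda_{q_0+l}$ for some $l$.

Choose representatives in $\mathbb Z^q$ for the first $l$ minimal vectors of the quotient, by rounding in $W_0$. This adds at most $q\nu\rho^{b+1}\le q\rho\lambda_{q_0+l}$ to their norms. Together with $z_1,\dots,z_{q_0}$, they show that the new minima satisfy
$$\lambda^+_{q_0+l}\le\rho^{1/(4q)}\lambda_{q_0+l}.$$
Since $\log(\nu/\lambda_{q_0+l})\le(q+6)\log(1/\rho)$, the potential rises by at least $\log\big(1+\frac1{4q(q+6)}\big)$. ∎

*Proof of part 2 of Lemma 12.* For the chosen $\theta$, there are at most $q$ calls to Clean, and with constant probability they all succeed. Claim 14 then applies to each of the $CL$ main rounds. For large $C$, the potential cannot rise by a constant every time. So $G\le C_0F$ at some point, and this persists. ∎

### 5.4 From near-periods to the covariance

*Proof of Theorem 2.* Constants may now also depend on $\gamma$ and $\varepsilon$. Use Lemma 12 with $q=2k+4$. Let $\nu_0=\min(\sqrt\gamma,\varepsilon/(100k^2))$.

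For each $\nu=\nu_0\theta_0^{2i}$ with $0\le i\le k$, run the following trial.

1. Draw $u_1,\dots,u_q$ uniformly from the integers in $[-d/4,d/4]$.
2. Abandon the trial unless $\widehat N(u_l)\le\theta_0\nu$ for all $l$.
3. Compute $G=\mathrm{Refine}_h(\nu,u,\kappa d^{-C})$, where now $\kappa$ is a sufficiently small constant multiple of $\nu$.
4. Record the lags $\{z\cdot u:z\in\mathbb Z^q,\ G(z)\le\nu\}$.

By (5), every recorded lag has defect at most $2k\nu_0$. One of the thresholds has no $\alpha_j$ in $(\theta_0^2\nu,\nu)$, and it leaves at most $h$ sources weak. We show that, with constant probability, the trial for this threshold records $\Omega(d)$ lags.

*The random lags generate many near-periods.* Use (6) with $\Lambda=\mathbb Z$, norm $|t|/d$, $\Phi t=tf$ and $\eta=\kappa$. Lemma 11 gives $|K\cap\Gamma|\ge cd$. With constant probability, the first $k+1$ lags have lifts in $2K$ whose span $\mathcal S$ contains $K\cap\Gamma$.

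Choose a basis of $\mathcal S$ among these lifts, and let $\Gamma_0$ be the lattice it generates. Tile $\mathcal S$ by the $\Gamma_0$-translates of its half-open parallelepiped. Let $U\subset(2k+3)K$ be the union of the tiles that meet $K$. The points of $U\cap\Gamma$ have distinct lags in $[-d/4,d/4]$, and there are at least $cd$ of them. So, with constant probability, the other $k+3$ lags have lifts in $U$.

Conditioned on this event, those lifts are independent and uniform in the finite group $(\Gamma\cap\mathcal S)/\Gamma_0$. This group has order at most $d$ and is generated by $k+1$ elements, so it has fewer than $p^{k+1}$ subgroups of each prime index $p$. The lifts fail to generate it with probability at most $\sum_pp^{-2}<1/2$.

When they do generate it, each point of $K\cap\Gamma$ is an integer combination of the $q$ lifts. By Cramer's rule, its coefficient vector can be taken with $|z|\le d^{O(1)}$. Then $F(z)\le3\kappa$. If Refine succeeds, $G(z)\le3C_0\kappa\le\nu$, and the lag is recorded. On these events Step 2 also passes, since $\widehat N(u_l)=O(\kappa)$.

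*Estimation.* Repeat all trials $O(1)$ times. With probability $0.99$, the set $R\subset[-d,d]$ of recorded lags then has $|R|\ge cd$.

Choose a maximal $P\subset\{0,\dots,d-1\}$ for which the translates $p+R$ are disjoint. Then $|P|=O(1)$, and every $t\in\{0,\dots,d-1\}$ lies in $p+R-R$ for some $p\in P$. For this $p$,
$$|a(t)-a(p)|\le\|X(t)-X(p)\|_{L^2}\le8\pi k\nu_0\le\varepsilon/(2k).$$
Use $O(1)$ more samples, with two entries each, to estimate every $a(p)$ to within $\varepsilon/(2k)$ with probability $0.99$. Return the estimate of $a(p)$ in place of $a(t)$. By (2), the spectral error is at most $\varepsilon\|T\|_2$.

There are $M=O((\log\log d)^{h+1})$ probes, and each uses $O(\log\log\log d)$ samples. For the last sentence of the theorem, recall that $m\le\lfloor k/2\rfloor+1$ and that the largest power is at least $a_0/k$. ∎

## 6 Lower Bounds

We now prove Theorem 3. In this section $m=\lfloor k/2\rfloor$, the vector $f$ is uniform in $(\mathbb R/\mathbb Z)^m$, and constants are absolute. We may fix the algorithm's coins. We may also assume that it reads exactly $s$ distinct entries of each sample. Let $Y=(Y_1,\dots,Y_{ns})$ be the values read, in order.

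**Lemma 15.** If $d\ge Ck^3$ and the algorithm succeeds with probability $2/3$, then $I(f;Y)\ge ck\log d$.

*Proof.* The *atoms* of $T_f$ are the points $\pm f_j$, together with $0$ if $k$ is odd. Call $f$ separated if its $k$ atoms are pairwise at least $2k/d$ apart. This has probability at least $1-2k^3/d\ge5/6$. For separated $f$, Gershgorin's theorem applied to the Gram matrix of the atoms gives $\|T_f\|_2\le5d/4$.

Suppose one output is correct for two separated vectors $f$ and $f'$. Then $\|T_f-T_{f'}\|_2\le d/4$, so $v(f_j')^*T_fv(f_j')\ge d^2/4$ for every $j$. This places each $f_j'$ within $\sqrt k/d$ of an atom of $T_f$. Each output is therefore correct for a set of separated vectors of measure at most $(2k^{3/2}/d)^m$.

With probability at least $1/2$, $f$ is separated and the algorithm succeeds. Fano's inequality gives $I(f;Y)\ge\frac m2\log\frac{d}{2k^{3/2}}-\log2$. ∎

The next lemma says that no set of at most $k$ positions is likely to have a nearly singular covariance. Its bounds do not depend on how large the positions are. Write $T_R$ for the principal submatrix of $T_f$ indexed by $R$.

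**Lemma 16.** For every set $R$ of at most $k$ positions there is a function $D_R(f)$ with $\det T_R\ge2^{-|R|}|D_R(f)|^2$ and
$$\mathbb E\log|D_R|\ge0,\qquad\mathbb E|D_R|^{-1/(2k^2)}\le C^k.$$

*Proof.* Let $R=\{t_1<\dots<t_r\}$. Form the $r\times k$ matrix with rows indexed by $t\in R$ and columns
$$e(tf_1),\ e(-tf_1),\ e(tf_2),\ e(-tf_2),\ \dots,$$
ending with a column of ones if $k$ is odd. Let $D_R$ be the determinant of its first $r$ columns. The Cauchy–Binet formula gives the bound on $\det T_R$.

If $r\le1$, then $|D_R|=1$. Otherwise $D_R$ is a trigonometric polynomial in $f_1$ with at most $k^2$ terms. Its top exponent $t_r-t_1$ arises from only one pair of rows. Its leading coefficient is therefore
$$D'=\pm D_{R\setminus\{t_1,t_r\}}(f_2,\dots,f_m).$$
Jensen's formula gives $\mathbb E_{f_1}\log|D_R|\ge\log|D'|$.

By Fact 6, $\Pr_{f_1}[|D_R|\le x|D'|]\le Cx^{1/k^2}$ for $0<x<1$. Integrating gives
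$$\mathbb E_{f_1}|D_R|^{-1/(2k^2)}\le(1+C)\,|D'|^{-1/(2k^2)}.$$
Both claims follow by induction on $r$. ∎

### 6.1 Non-adaptive algorithms

*Proof of Theorem 3(a).* Consider a sample read at a fixed set $R$. Its covariance given $f$ is $T_R$, whose diagonal entries are at most $k$. Gaussians maximize entropy for a given variance, so Lemma 16 gives
$$I(f;X_R)\le\frac s2\log k-\frac12\,\mathbb E\log\det T_R\le\frac s2\log(2k).$$
The samples are independent given $f$, so $I(f;Y)\le\frac{ns}{2}\log(2k)$. Compare with Lemma 15. ∎

### 6.2 Adaptive algorithms

*Proof of Theorem 3(b).* Let $I_i=I(f;Y_1,\dots,Y_i)$. Let $R_i$ be the set of positions read up to and including step $i$ in the sample queried at that step. It is a function of $Y_1,\dots,Y_{i-1}$.

Given $f$ and the earlier values, $Y_i$ is Gaussian. Its variance is the Schur complement of the earlier positions in $T_{R_i}$. By Hadamard's inequality and Lemma 16, this variance is at least $(2k)^{-k}|D_{R_i}(f)|^2$.

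Each sample satisfies $\mathbb E\max_tX(t)^2\le k^2$. Hence $\mathbb EY_i^2\le nk^2$, however the entry was selected. Comparing entropies gives
$$I_i-I_{i-1}\le\tfrac12\log(nk^2)+\tfrac k2\log(2k)+\mathbb E\log\frac1{|D_{R_i}(f)|}.$$

Apply the Donsker–Varadhan inequality to the joint law of $(f,R_i)$ and the product of its marginals. Since $I(f;R_i)\le I_{i-1}$, Lemma 16 gives
$$\frac1{2k^2}\,\mathbb E\log\frac1{|D_{R_i}(f)|}\le I_{i-1}+k\log C.$$
Therefore $I_i\le3k^2I_{i-1}+O(k^3+\log n)$, and so $I_{ns}\le k^{O(ns)}$. Lemma 15 now forces $ns\ge c\log\log d/\log k$. ∎

## Conclusion

For Toeplitz covariances of fixed rank at most $k$, reading $k+1$ entries per sample removes all dependence on the dimension, and no smaller number does. For $2\le s\le k$, every predetermined schedule needs logarithmically many samples. Choosing positions from earlier data reduces this exponentially. Four entries suffice for typical frequencies with balanced powers, and $\lfloor k/2\rfloor+2$ entries suffice in the worst case.

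## A Additional Proofs: Non-adaptive Baselines

*Proof of Proposition 4(a).* Read $k+1$ consecutive entries. Almost surely, $k$ samples span the range of the corresponding block of $T$. Over $\mathbb C$, this range is spanned by the at most $k$ Fourier vectors at the points $\pm f_j$. Any $k+1$ distinct Fourier vectors of length $k+1$ are independent, so the range contains no others. It therefore determines the frequencies.

A linear system now recovers $\sqrt{w_j}\,g_j$ from each sample. As in [ELMM20], averaging squares over $O(\varepsilon^{-2}\log k)$ samples estimates every $w_j$ to within a factor $1\pm\varepsilon$, with probability $0.99$. This gives $(1-\varepsilon)T\preceq\widehat T\preceq(1+\varepsilon)T$. ∎

*Proof of Proposition 4(b).* Apply Lemma 7 with $\beta=\varepsilon^2/(16k^2)$. Return any PSD Toeplitz $\widehat T$ with diagonal at most $2\hat a_0$ and $\sup_f|P_{\widehat T}(f)-\widehat P(f)|\le2\beta\hat a_0$. The matrix $T$ meets these conditions, so such a matrix exists. It satisfies $\sup_f|P_T(f)-P_{\widehat T}(f)|\le4\beta a_0$.

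Expand $T$ and $\widehat T$ as in (1) in the second factor of each trace below, and then use (2):
$$\|T-\widehat T\|_F^2=\operatorname{tr}\big((T-\widehat T)T\big)-\operatorname{tr}\big((T-\widehat T)\widehat T\big)\le4\beta a_0d^2(a_0+2\hat a_0)\le16\beta k^2\|T\|_2^2=\varepsilon^2\|T\|_2^2.$$
The spectral norm is at most the Frobenius norm. ∎
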